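# THE MEAN SQUARE ERROR OF KERNEL-TYPE QUANTILE ESTIMATORS UNDER CENSORING, FOR ALL VANISHING BANDWIDTHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The kernel-smoothed product-limit quantile $Q_n(p)$ is considered under random right censorship, at a quantile that the censoring time exceeds with positive probability. The kernel is a bounded density with compact support, and the bandwidth $h_n\ge0$ tends to zero at an arbitrary rate. Under a local differentiability condition, and when censoring can occur, $Q_n(p)$ converges in mean square if and only if the observed time has a finite second moment.

The main result assumes this moment, a symmetric kernel, a locally $C^3$ quantile function, a locally continuous censoring density, and some absolutely continuous censoring before the quantile. It gives the mean square error with explicit constants and remainder $o(h_n/n+n^{-2})$. In particular, it gives the $n^{-2}$ term for the product-limit quantile itself. Under the same conditions, if $nh_n^3\to0$, the deficiency of that quantile relative to $Q_n(p)$ tends to infinity exactly when $nh_n\to\infty$.

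*Keywords:* product-limit quantile, kernel smoothing, mean square error, deficiency, overshoot.

## 1. INTRODUCTION AND PRELIMINARIES

Let $F_0$ be a lifetime distribution with quantile function $Q(t)=\inf\{z:F_0(z)\ge t\}$. Fix $0<p<1$ and put $\xi=Q(p)$. For complete samples, moments of sample quantiles were studied by David and Johnson (1954) and Bickel (1967). Falk (1984) showed that kernel smoothing reduces the mean square error. Sheather and Marron (1990) gave its familiar expansion, in which a variance reduction of order $h_n/n$ competes with a squared bias of order $h_n^4$.

For censored samples the kernel estimator is due to Padgett (1986), and its asymptotic normality to Lio, Padgett and Yu (1986). Lio and Padgett (1987a) removed the rate condition on the bandwidth by centering at the smoothed quantile. Their Theorem 4.1 gives mean square convergence when the lifetime has a fourth moment, with a bound that contains terms of larger order than $1/n$.

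The closest later work is that of Lio and Padgett (1987b, 1992) on mean square error and bandwidth choice, and of Ghorai and Rejtő (1990) on deficiency. Ghorai (1991) treated the proportional hazards model. Xiang (1995a, b) obtained a Bahadur representation and deficiency results for coverage probabilities. I have not been able to check the exact hypotheses of all these papers. I claim no novelty for the three leading terms of the expansion at the usual bandwidths under continuous censoring.

The main result here, Theorem 4.1, is an expansion that is accurate down to order $n^{-2}$ and covers all vanishing bandwidths, including $h_n=0$ and $h_n\asymp1/n$. It needs the smoothness and censoring conditions (F.3) and (H.2) below. Theorem 2.1 identifies the necessary and sufficient moment condition. Theorem 3.1 gives a coarser expansion that allows atoms in the censoring law, and shows that an atom at $\xi$ can make smoothing harmful. To my knowledge these three results are new.

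The proofs stop the counting process martingale of Aalen (1978) and Gill (1980) at the estimated quantile. This replaces the Bahadur remainder by an overshoot of order $1/n$. Correcting stopped martingale identities for the overshoot is an idea from sequential analysis (see Woodroofe, 1982). The main work is to find the covariance between the overshoot and the quantile.

The lifetimes $X_i^0$ and censoring times $U_i$, $i\le n$, are independent nonnegative samples from $F_0$ and $H$. One observes $X_i=\min(X_i^0,U_i)$ and $\Delta_i=1\{X_i^0\le U_i\}$. Let $Z_1\le\dots\le Z_n$ be the ordered $X_i$, with indicators $\Lambda_j$ and with failures placed first in ties. As in Lio and Padgett (1987a), the product-limit estimator puts its remaining mass at $Z_n$:
$$1-\hat F_n(z)=\prod_{Z_j\le z}\Big(\frac{n-j}{n-j+1}\Big)^{\Lambda_j}\quad(z<Z_n),\qquad \hat F_n(z)=1\quad(z\ge Z_n).$$
Let $\hat Q_n$ be its quantile function. With $h=h_n$, set
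$$Q_n(p)=\int \hat Q_n(p+hv)K(v)\,dv,\qquad \beta_n=\int Q(p+hv)K(v)\,dv-\xi .$$
Throughout, $n$ is so large that $p+hv\in(0,1)$ on the support of $K$. The choice $h=0$ gives $\hat Q_n(p)$.

Each result uses some of the following conditions.

- **(h.1)** $h_n\ge0$ and $h_n\to0$.
- **(K.1)** $K$ is a bounded probability density with compact support.
- **(K.2)** $K$ is even.
- **(F.1)** $Q'(p)$ exists and is positive. In addition, either $K$ has bounded variation, or $Q'$ exists near $p$ and is continuous at $p$.
- **(F.2)** $Q$ is $C^2$ near $p$, and $Q'(p)>0$.
- **(F.3)** $Q$ is $C^3$ near $p$, and $Q'(p)>0$.
- **(H.1)** $\gamma:=1-H(\xi)>0$.
- **(H.2)** $H$ has a continuous density near $\xi$, and the law of $F_0(U_1)$ has a nonzero absolutely continuous part on $(0,p)$.

Under (F.3), the second half of (H.2) holds whenever the censoring density is positive at $\xi$. Away from $\xi$, both $F_0$ and $H$ may have atoms.

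The constants are simplest on the exponential time scale. Put $\lambda=-\log(1-p)$ and, for $u,x>0$,
$$q(u)=Q(1-e^{-u}),\quad y(u)=e^{-u}\{1-H(q(u)-)\},\quad w=1/y,\quad C(x)=\int_0^xw(u)\,du .$$
Let $q(u)=0$ for $u\le0$. Write $q_k=q^{(k)}(\lambda)$, $C=C(\lambda)$ and $\sigma^2=q_1^2C$. Finally, $V$ and $V'$ denote independent variables with density $K$.

## 2. ASYMPTOTIC NORMALITY AND CONVERGENCE OF MOMENTS

**THEOREM 2.1.** Assume (h.1), (K.1), (F.1) and (H.1), and let $r\ge1$.

(a) $\sqrt n\{Q_n(p)-\xi-\beta_n\}\to N(0,\sigma^2)$ in distribution.

(b) If $EX_1^r<\infty$, the $r$th absolute moments converge as well. If $EX_1^2<\infty$, then
$$E\{Q_n(p)-\xi\}^2=(\sigma^2/n+\beta_n^2)(1+o(1)).$$

(c) If $P(\Delta_1=0)>0$ and $EX_1^r=\infty$, then $EQ_n(p)^r=\infty$.

The proof rests on a representation that is used throughout the paper. Write $X_i^0=q(T_i)$ with independent standard exponential $T_i$. Put $\Gamma_i=-\log(1-F_0(U_i))$ and $\tilde X_i=\min(T_i,\Gamma_i)$. For $u>0$,
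$$q(u)\le z\iff u\le-\log(1-F_0(z)).\tag{2.1}$$
Hence $\Delta_i=1\{T_i\le\Gamma_i\}$ and $P(\tilde X_i\ge u)=y(u)$. Let
$$Y(u)=\#\{i:\tilde X_i\ge u\},\qquad N(u)=\#\{i:\tilde X_i\le u,\ \Delta_i=1\},\qquad\eta=Y/n-y.$$
In the filtration of the transformed observations, $N(u)-\int_0^uY$ is a martingale with predictable variation $\int_0^uY$ (Gill, 1980).

By (H.1) and the continuity of $Q$ at $p$, there is $b>\lambda$ with $P(\tilde X_1>b)>0$. Fix $\varepsilon=y(b)/2$ and a compact interval $I\subset(0,b)$ with $\lambda$ in its interior. Define
$$a(k)=\log\frac k{k-1},\qquad\alpha(u)=a(\max\{Y(u),\varepsilon n\}).$$
Then $\alpha$ is predictable and $1/n\le\alpha\le c/n$, where $c$ denotes a positive constant that may change from line to line. Set
$$L(u)=\int_0^u\alpha\,dN,\qquad M(u)=L(u)-\int_0^u\alpha Y,\qquad A(u)=\int_0^u(\alpha Y-1).$$
For $x\in I$ define
$$\tau_x=b\wedge\inf\{u:L(u)\ge x\},\quad W_x=\tau_x-x,\quad O_x=L(\tau_x)-x,\quad D_x=q(\tau_x)-q(x).$$
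These variables are bounded by a constant, as are $M$ and $A$ on $[0,b]$. They satisfy the exact identity
$$W_x=-M(\tau_x)+O_x-A(\tau_x).\tag{2.2}$$

Call an event *negligible* if its probability is $O(n^{-k})$ for every $k$. Write $O_*(r_n)$ or $o_*(r_n)$ for variables whose $L^r$ norms are $O(r_n)$ or $o(r_n)$ for every finite $r$. A variable that is both $O_*(r_n)$ and $o_P(r_n)$ is $o_*(r_n)$.

**LEMMA 2.1.** Suppose $Q$ is continuous at $p$ and (H.1) holds. Let $\mathcal G=\{Y(b)\ge\varepsilon n,\ L(b)\ge\max I\}$.

(i) $\mathcal G^c$ is negligible. On $\mathcal G$, $\hat Q_n(1-e^{-x})=q(\tau_x)$ for all $x\in I$.

(ii) Uniformly in $x\in I$,
$$W_x=-M(\tau_x)+O_*(n^{-1})=O_*(n^{-1/2}),\qquad EW_x=O(n^{-1}),$$
and $\|M(\tau_x)-M_0(x)\|_2=O(n^{-3/4})$, where $M_0(x)=n^{-1}\int_0^xw\,(dN-Y\,du)$.

(iii) Uniformly in $x\le x'$ in $I$, with $e_n=(x'-x)/n+n^{-2}$,
$$\sup_{x\le s\le x'}\{|M(\tau_s)-M(\tau_x)|+|W_s-W_x|\}=O_*(e_n^{1/2}).$$

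(iv) If $EX_1^r<\infty$, then $E[Z_n^r;\mathcal G^c]=O(n^{-k})$ for every $k$.

**PROOF.** The quadratic variation of $M$ is at most $c/n$. The Burkholder–Davis–Gundy inequality therefore gives $\sup_{[0,b]}|M|=O_*(n^{-1/2})$. The event $Y(b)<\varepsilon n$ is negligible by Hoeffding's inequality. Off that event, $0\le\alpha Y-1\le c/n$ on $[0,b]$, so $L(b)\ge b+M(b)$. Thus $\mathcal G^c$ is negligible.

Let $i$ be a failure. Almost surely no other $\tilde X_j$ equals $T_i$. By (2.1), $\tilde X_j>T_i$ implies $X_j\ge X_i$. Likewise $\tilde X_j<T_i$ implies $X_j\le X_i$, strictly if $j$ is censored. So each failure has the same rank in both samples, once tied failures are ordered by their $T_i$. On $\mathcal G$, the product-limit survival function of the transformed sample is $e^{-L}$ on $[0,b)$, and it first reaches $e^{-x}$ or less at $\tau_x$. Now (2.1) gives (i).

On $\mathcal G$ we have $0\le O_x<\alpha(\tau_x)$ and $0\le A(\tau_x)\le c/n$. So (2.2) and optional stopping give the display in (ii). The Dvoretzky–Kiefer–Wolfowitz inequality gives $\sup|\eta|=O_*(n^{-1/2})$. By Taylor's formula, with remainders measured in the supremum norm on $(0,b]$,
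$$\begin{aligned}
n\alpha&=w-w^2\eta+O_*(n^{-1}),\\
2n(\alpha Y-1)&=w-w^2\eta+O_*(n^{-1}),\\
n\alpha^2Y&=w-w^2\eta+w^3\eta^2+w^2/n+O_*(n^{-3/2}).
\end{aligned}\tag{2.3}$$
Consequently
$$E\{M(\tau_x)-M_0(x)\}^2=E\int_0^b\big(\alpha1_{u\le\tau_x}-n^{-1}w1_{u\le x}\big)^2Y\,du=O(n^{-2}+n^{-1}E|W_x|),$$
which completes (ii).

The jumps of $L$ in $(\tau_x,\tau_{x'}]$ add up to at most $x'-x+c/n$, and each is at most $c/n$. The quadratic variation of $M$ over that interval is thus at most $ce_n$. The Burkholder–Davis–Gundy inequality and (2.2) give (iii).

The event $\mathcal G$ depends only on the transformed data up to time $b$. Hence $P(\mathcal G^c\mid T_1,U_1)$ is constant on $\{\tilde X_1>b\}$, and there it is at most $P(\mathcal G^c)/P(\tilde X_1>b)$. On $\{\tilde X_1\le b\}$, (2.1) gives $X_1\le q(b+1)$. Therefore $E[X_1^r;\mathcal G^c]\le c(1+EX_1^r)P(\mathcal G^c)$. Since $Z_n^r\le\sum X_i^r$, (iv) follows. ∎

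Let $\mu_n$ be the law of
$$-\log(1-p-hV)=\lambda+hV/(1-p)+O(h^2),\tag{2.4}$$
and put $\bar D=\int D_x\,\mu_n(dx)$. By Lemma 2.1,
$$Q_n(p)-\xi=\beta_n+\bar D\quad\text{on }\mathcal G.\tag{2.5}$$
Also $0\le Q_n(p)\le Z_n$. So if $EX_1^r<\infty$, the two sides of (2.5) differ in $L^r$ by $O(n^{-k})$ for every $k$.

**PROOF OF THEOREM 2.1.** Put $\Psi_n(v)=\int\{q(x+v)-q(x)\}\mu_n(dx)$. We first show that $\Psi_n(v)/v\to q_1$ as $n\to\infty$ and $v\to0$. If $Q'$ is continuous at $p$, this follows from the mean value theorem.

Otherwise let $g(x)=q(x)-q(\lambda)-q_1(x-\lambda)$, which is $o(|x-\lambda|)$. For $|v|\ge h$, both $g(x+v)$ and $g(x)$ are $o(|v|)$ on the support of $\mu_n$. For $|v|<h$, the density $k_n$ of $\mu_n$ has total variation $O(1/h)$, so
$$\Psi_n(v)-q_1v=\int g(x)\{k_n(x-v)-k_n(x)\}\,dx=o(h)\,O(|v|/h).$$

Let $\zeta$ be the supremum of $|W_x-W_\lambda|$ over the support of $\mu_n$. By Lemma 2.1(iii), $\zeta=o_*(n^{-1/2})$. Since $q$ is monotone, $\Psi_n(W_\lambda-\zeta)\le\bar D\le\Psi_n(W_\lambda+\zeta)$. Hence
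$$\bar D=q_1W_\lambda+o_*(n^{-1/2}).$$
The variable $M_0(\lambda)$ is an average of $n$ independent, identically distributed, centered variables with variance $C$. By Lemma 2.1(ii), $\sqrt nW_\lambda\to N(0,C)$, with convergence of all moments. Parts (a) and (b) follow from (2.5), because $\beta_nE\bar D=o(\beta_n^2+1/n)$.

For (c), choose $z$ with $P(\Delta_1=0,X_1\le z)>0$. Suppose observations $2,\dots,n$ are censored by time $z$ and $X_1>z$. Then $\hat F_n$ is a unit mass at $X_1$, so $Q_n(p)=X_1$. Thus
$$EQ_n(p)^r\ge P(\Delta_1=0,X_1\le z)^{n-1}E[X_1^r;X_1>z]=\infty.\qquad∎$$

## 3. MEAN SQUARE ERROR WITHOUT CONTINUITY OF THE CENSORING LAW

Let $\kappa_+$ and $\kappa_-$ be the means of the positive and negative parts of $\min(V,V')$.

**THEOREM 3.1.** Assume (h.1), (K.1), (K.2), (F.2), (H.1) and $EX_1^2<\infty$. Then
$$E\{Q_n(p)-\xi\}^2=\frac{\sigma^2}n+\beta_n^2-\frac hnQ'(p)^2\Big\{\frac{\kappa_-}{1-H(\xi-)}-\frac{\kappa_+}{1-H(\xi)}\Big\}+o\Big(\frac hn\Big)+O(n^{-3/2}).$$

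**PROOF.** Uniformly for $x$ near $\lambda$, $D_x=-q'(x)M(\tau_x)+O_*(1/n)$. Hence $E\bar D=O(1/n)$. Since $\beta_n=O(h^2)$, (2.5) gives
$$E\{Q_n(p)-\xi\}^2=\beta_n^2+E\bar D^2+O(h^2/n+n^{-3}).\tag{3.1}$$
For $x\le x'$, optional stopping and (2.3) give
$$EM(\tau_x)M(\tau_{x'})=E\int_0^{\tau_x}\alpha^2Y=C(x)/n+O(n^{-3/2}).$$
Therefore, up to $O(n^{-1/2})$,
$$nE\bar D^2=C\Big(\int q'\,d\mu_n\Big)^2+\iint q'(x)q'(x')\{C(x\wedge x')-C\}\,\mu_n(dx)\mu_n(dx').$$
By (2.4) and (K.2), the first term is $\sigma^2+o(h)$. The function $C(\cdot)$ has one-sided derivatives $w(\lambda\pm)$ at $\lambda$, so the second term is
$$\frac{q_1^2h}{1-p}\{\kappa_+w(\lambda+)-\kappa_-w(\lambda-)\}+o(h).$$
It remains to substitute $q_1=(1-p)Q'(p)$, $y(\lambda+)=(1-p)(1-H(\xi))$ and $y(\lambda-)=(1-p)(1-H(\xi-))$. ∎

If $H$ is continuous at $\xi$, the braces in the theorem equal $E|V-V'|/(2\gamma)$, which is the classical gain. An atom can change the sign. For the uniform kernel on $[-1,1]$, $\kappa_+=1/12$ and $\kappa_-=5/12$. So if $P(U_1=\xi\mid U_1\ge\xi)>4/5$ and $\sqrt nh\to\infty$, smoothing with this kernel eventually increases the mean square error.

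## 4. MEAN SQUARE ERROR TO ORDER $n^{-2}$

Theorem 3.1 cannot separate $Q_n(p)$ from $\hat Q_n(p)$ when $h=O(n^{-1/2})$. The next theorem is sharper. Put $w_0=w(\lambda)$, $w_1=w'(\lambda)$, $C_2=\int_0^\lambda w^2$ and
$$\begin{aligned}
\nu={}&q_1^2\big(2C_2-C+\tfrac34C^2-4w_0C+\tfrac56w_0^2+\tfrac32w_1C\big)\\
&+q_1q_2\big(\tfrac92w_0C-3C^2-C_2\big)+\big(\tfrac34q_2^2+q_1q_3\big)C^2 .
\end{aligned}$$
With $\operatorname{fr}$ denoting the fractional part, let
$$\omega(d)=d+\operatorname{fr}(d)\{1-\operatorname{fr}(d)\},\qquad \Omega(\ell)=\frac{Q'(p)^2}{2\gamma^2}\,E\,\omega(\ell\gamma|V-V'|).$$

**THEOREM 4.1.** Assume (h.1), (K.1), (K.2), (F.3), (H.1), (H.2) and $EX_1^2<\infty$. Then
$$E\{Q_n(p)-\xi\}^2=\frac{\sigma^2}n+\beta_n^2+\frac{\nu-\Omega(nh)}{n^2}+o\Big(\frac hn+\frac1{n^2}\Big).$$
In particular,
$$E\{\hat Q_n(p)-\xi\}^2=\sigma^2/n+\nu/n^2+o(n^{-2}).$$

Let $m_n$ be the smallest sample size at which the product-limit quantile has mean square error no larger than that of $Q_n(p)$. The difference $m_n-n$ is its deficiency.

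**COROLLARY 4.1.** Suppose in addition that $nh^3=O(1)$, and put $d_n=\{\Omega(nh)-n^2\beta_n^2\}/\sigma^2$. Then
$$d_n-o(1+nh)\le m_n-n\le d_n+1+o(1+nh).$$
If $nh^3\to0$, then $m_n-n\to\infty$ if and only if $nh\to\infty$. If $nh\to\ell<\infty$ and $\Omega(\ell)/\sigma^2$ is not an integer, then $m_n-n=\lceil\Omega(\ell)/\sigma^2\rceil$ for all large $n$.

Three lemmas are needed, all under the conditions of the theorem. In them $x$ and $x'$ are arbitrary sequences tending to $\lambda$, so the conclusions hold uniformly on shrinking neighborhoods of $\lambda$. Note that $w$ is $C^1$ near $\lambda$. Put
$$\theta_x=O_x/\alpha(\tau_x),\qquad R_x=O_x-\tfrac12\alpha(\tau_x).$$

**LEMMA 4.1.** The pair $(\sqrt nW_x,\theta_x)$ converges in distribution to independent $N(0,C)$ and uniform $[0,1]$ variables. Moreover, $n^2E[W_xR_x]\to w_0^2/12$.

**PROOF.** Order the $\tilde X_i$ as $z_1\le\dots\le z_n$, breaking ties by index. Given $\tilde X_1,\dots,\tilde X_n$, their indicators $\tilde\Lambda_j$ are independent Bernoulli variables with means $\pi_j=m(z_j)$, where $m(u)=P(\Delta_1=1\mid\tilde X_1=u)$. Put $a_j=a(\max\{n-j+1,\varepsilon n\})$ and $L_j=\sum_{i\le j}a_i\tilde\Lambda_i$. Let $\rho=n^{-2/5}$, and call $j$ *central* if $|z_j-x|\le\rho$.

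*Step 1: a characteristic function bound.* The uncensored and censored parts of the law of $\tilde X_1$ are $y(u)\,du$ and $e^{-u}P(\Gamma_1\in du)$. By (H.2) they are not mutually singular on $(0,\lambda)$. So for some $c_0>0$ the set
$$\mathcal B=\{u\le\lambda-c_0:\ c_0\le m(u)\le1-c_0\}$$
has $P(\tilde X_1\in\mathcal B)\ge2c_0$. Let $\mathcal E$ be the event that $Y(b)\ge\varepsilon n$ and at least $c_0n$ of the $z_i$ lie in $\mathcal B$. Its complement is negligible.

Work on $\mathcal E$, with $n$ large and $j$ central. All indices with $z_i\in\mathcal B$ precede $j$. The conditional characteristic function $\chi_j$ of $L_{j-1}$ therefore satisfies
$$|\chi_j(t)|\le\exp\Big\{-c\sum_{z_i\in\mathcal B}\sin^2(ta_i/2)\Big\}.$$
The $a_i$ in this sum lie in $[1/n,c/n]$. They are at least $n^{-2}$ apart, because $a(k-1)-a(k)\ge(k-1)^{-2}$.

For a small $c_1>0$ and $|t|\le c_1n$, the sum is at least $ct^2/n$. Now let $c_1n\le|t|\le c_2n^2$ and $0<c_3\le1$. At most $c|t|/n$ multiples of $2\pi$ lie within distance $1$ of the points $ta_i$. Each multiple is within $c_3$ of at most $1+2c_3n^2/|t|$ of these points. So at most $c(c_2+2c_3)n$ points lie within $c_3$ of $2\pi\mathbb Z$, where $c$ does not depend on $c_2,c_3$. Choose $c_2,c_3$ so that this number is at most $c_0n/2$. The other points contribute a positive multiple of $n$ to the sum. Hence
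$$|\chi_j(t)|\le\exp\{-c\min(t^2/n,\,n)\},\qquad|t|\le t_n:=c_2n^2 .$$

*Step 2: a local approximation.* Let $f_j$ be the probability density with characteristic function $\chi_j(t)(1-|t|/t_n)_+$. By Fourier inversion,
$$\|f_j^{(k)}\|_\infty\le cn^{(k+1)/2},\qquad k=0,1,2.\tag{4.1}$$
Esseen's inequality (Petrov, 1975, Chapter V) concerns distribution functions $F$ and $G$ with characteristic functions $\chi$ and $\tilde\chi$, where $G$ has a bounded derivative. It states that for every $T>0$, with an absolute constant $c$,
$$\sup|F-G|\le c\int_{-T}^T\frac{|\chi(t)-\tilde\chi(t)|}{|t|}\,dt+\frac{c\|G'\|_\infty}T .$$
Take $T=t_n$. The conditional distribution function of $L_{j-1}$ is then uniformly within $cn^{-3/2}$ of that of $f_j$.

For a level $s\in I$, let $J$ be the first index with $L_J\ge s$, and put $\theta=(L_J-s)/a_J$. Then
$$\{J=j\}=\{\tilde\Lambda_j=1,\ s-a_j\le L_{j-1}<s\}.$$
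Let $\varphi$ be a fixed function of bounded variation on $[0,1)$. Put $\varphi_0=\int_0^1\varphi$ and $\varphi_1=\int_0^1(v-\frac12)\varphi(v)\,dv$. Integration by parts, followed by Taylor's formula and (4.1), gives
$$\begin{aligned}
E[1_{J=j}\varphi(\theta)\mid\tilde X_1,\dots,\tilde X_n]
&=\pi_j\Big\{a_j\int_0^1\varphi(v)f_j(s-a_j+a_jv)\,dv+O(n^{-3/2})\Big\}\\
&=\pi_j\big\{\varphi_0a_jf_j(s-\tfrac{a_j}2)+\varphi_1a_j^2f_j'(s-\tfrac{a_j}2)+O(n^{-3/2})\big\}.
\end{aligned}$$

Let $\psi_j$ be functions of $(j,z_j)$ that vanish unless $j$ is central and are bounded by a number $\|\psi\|$. Set $\psi_J=0$ if $J$ does not exist. Define
$$\Phi_\psi(s)=E\Big[1_{\mathcal E}\sum_j\psi_j\pi_ja_jf_j(s-a_j/2)\Big].$$
The mean of $\sum_{j\text{ central}}\pi_j$ is the expected number of failures in $[x-\rho,x+\rho]$, which is at most $2n\rho$. Summing over $j$, and writing $a\psi$ for $(a_j\psi_j)_j$, we obtain
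$$E[\psi_J\varphi(\theta)]=\varphi_0\Phi_\psi(s)+\varphi_1\Phi'_{a\psi}(s)+O(\|\psi\|\rho n^{-1/2}),\tag{4.2}$$
$$\|\Phi_\psi^{(k)}\|_\infty\le c\|\psi\|\rho\,n^{(k+1)/2},\qquad k=0,1,2.\tag{4.3}$$
If $|s-x|\le n^{-1/2}$, then outside a negligible event $J$ is central, $z_J=\tau_s$, $a_J=\alpha(\tau_s)$ and $\theta=\theta_s$.

*Step 3: the joint limit.* Take $s=x$ and $\psi_j=1\{\sqrt n(z_j-x)\le t\}$ for central $j$. Apply (4.2) with $\varphi=1_{[0,v]}$ and with $\varphi=1$. By (4.3),
$$P(\sqrt nW_x\le t,\ \theta_x\le v)=vP(\sqrt nW_x\le t)+O(\rho).$$
Since $W_x-W_\lambda=o_*(n^{-1/2})$, the first assertion follows.

*Step 4: the covariance.* Take $\psi_j=a_j(z_j-x)$ for central $j$, and write $\Phi=\Phi_{a\psi}$. With $\varphi(v)=v-\frac12$, (4.2) gives
$$E[W_xR_x]=\Phi'(x)/12+O(n^{-23/10}).$$
For $|s-x|\le n^{-1/2}$, (2.3) gives $\alpha(\tau_s)=w(x)/n+O_*(n^{-3/2})$. Apply (4.2) to the weights $a\psi$ with $\varphi=1$, and use $EW_s=O(1/n)$. This gives
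$$\Phi(s)=E[\alpha(\tau_s)^2(\tau_s-x)]+O(n^{-33/10})=w(x)^2(s-x)/n^2+O(n^{-3}).$$
By (4.3), $\|\Phi''\|_\infty=O(n^{-13/10})$. A difference quotient with step $n^{-3/4}$ now yields
$$\Phi'(x)=w(x)^2/n^2+O(n^{-9/4}+n^{-41/20}).\qquad∎$$

**LEMMA 4.2.** $nEW_x\to(w_0-C)/2$, and
$$ED_x^2=q'(x)^2C(x)/n+\nu/n^2+o(n^{-2}).$$

**PROOF.** Drop the subscript $x$. Write $M=M(\tau)$, $A=A(\tau)$, $S=\int_0^\tau\alpha^2Y$ and $B=R+\alpha(\tau)/2-A$. Then $W=B-M$ and $EM=0$. By (2.3),
$$nR=w_0(\theta-\tfrac12)+o_*(1),\qquad nB=nR+\tfrac12(w_0-C)+o_*(1).$$
Lemma 4.1 and uniform integrability give
$$\begin{gathered}
nEW\to\tfrac12(w_0-C),\qquad n^2EB^2\to\tfrac1{12}w_0^2+\tfrac14(w_0-C)^2,\\
n^2E[M^2B]\to\tfrac12C(w_0-C),\qquad n^2E[MR]=n^2E[BR]-n^2E[WR]\to0 .
\end{gathered}\tag{4.4}$$

Next let $u\le x$. On $\{\tilde X_i\ge u\}$, the contribution of observation $i$ to $nM_0$ just before time $u$ equals $-C(u)$. Its later increment has conditional mean zero. Thus $nE[M_0(x)\eta(u)]=-y(u)C(u)$. By Lemma 2.1(ii), uniformly in $u\le x$,
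$$nE[M\eta(u)]=-y(u)C(u)+o(1),\qquad nE[W\eta(x)]\to C/w_0,\qquad nE[MW]\to-C.\tag{4.5}$$

The empirical process is asymptotically equicontinuous near $\lambda$, so $\sup_{|u-x|\le\rho}|\eta(u)-\eta(x)|=o_*(n^{-1/2})$. From (2.3),
$$\begin{aligned}
n\alpha(\tau)&=w(x)+w_1W-w_0^2\eta(x)+o_*(n^{-1/2}),\\
nS&=C(x)-\int_0^xw^2\eta+w_0W+o_*(n^{-1/2}),\qquad 2A=S+O_*(n^{-2}),\\
n\int_x^\tau\alpha^2Y&=w(x)W+\tfrac12w_1W^2-w_0^2\eta(x)W+o_*(n^{-1}).
\end{aligned}\tag{4.6}$$
Multiply the first two lines by $M$, and use (4.5) and $\int_0^\lambda w(u)C(u)\,du=C^2/2$. This gives
$$n^2E[M\alpha(\tau)]\to(w_0-w_1)C,\qquad n^2E[MS]\to\tfrac12C^2-w_0C .$$
Together with (4.4),
$$n^2E[MB]\to w_0C-\tfrac12w_1C-\tfrac14C^2 .$$

Since $E\eta^2=y(1-y)/n$, (2.3) gives
$$E\int_0^x\alpha^2Y=C(x)/n+(2C_2-C)/n^2+o(n^{-2}).$$
Using also the last line of (4.6),
$$n^2\{EM^2-C(x)/n\}\to2C_2-C+\tfrac12w_0(w_0-C)+\tfrac12w_1C-w_0C .$$
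As $EW^2=EM^2-2E[MB]+EB^2$,
$$n^2\{EW^2-C(x)/n\}\to2C_2-C+\tfrac34C^2-4w_0C+\tfrac56w_0^2+\tfrac32w_1C.\tag{4.7}$$

Itô's formula and optional stopping give $EM^3=3E[MS]+E\int_0^\tau\alpha^3Y$. The last expectation is $C_2/n^2+o(n^{-2})$. Also $EW^3=-EM^3+3E[M^2B]+O(n^{-5/2})$. Hence
$$n^2EW^3\to\tfrac92w_0C-3C^2-C_2 .\tag{4.8}$$
Finally, $n^2EW^4\to3C^2$, and by (F.3),
$$D^2=q'(x)^2W^2+q'(x)q''(x)W^3+(\tfrac14q_2^2+\tfrac13q_1q_3)W^4+o_*(n^{-2}).$$
Take expectations and insert (4.7) and (4.8). ∎

**LEMMA 4.3.** Let $\delta=x'-x\ge0$, $d=n\delta/w_0$ and $e_n=\delta/n+n^{-2}$. Then
$$E(D_{x'}-D_x)^2=(q_1w_0/n)^2\,\omega(d)+o(e_n).$$

**PROOF.** Put $M^\circ=M(\tau_{x'})-M(\tau_x)$ and $O^\circ=O_{x'}-O_x$. By Lemma 2.1(iii), $\tau_{x'}-\tau_x=O_*(\delta+e_n^{1/2})$. Since $(\delta+e_n^{1/2})/n\le2e_n$, we have $A(\tau_{x'})-A(\tau_x)=O_*(e_n)$. As $q'$ is Lipschitz near $\lambda$, (2.2) gives
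$$D_{x'}-D_x=q(x'+W_{x'})-q(x'+W_x)+O_*(\delta n^{-1/2})=q_1(O^\circ-M^\circ)+o_*(e_n^{1/2}).$$
Lemma 4.2 gives $E(\tau_{x'}-\tau_x)=\delta+o(1/n)$. By (2.3),
$$E(M^\circ)^2=E\int_{\tau_x}^{\tau_{x'}}\alpha^2Y=\frac{w_0}nE(\tau_{x'}-\tau_x)+o(e_n)=\frac{w_0^2}{n^2}\,d+o(e_n).$$
It remains to show that
$$E(O^\circ)^2-2E[O^\circ M^\circ]=(w_0/n)^2\operatorname{fr}(d)\{1-\operatorname{fr}(d)\}+o(e_n).\tag{4.9}$$
Passing to subsequences, we may assume that $d$ has a limit in $[0,\infty]$. If the limit is infinite, then $O^\circ=O_*(1/n)=o_*(e_n^{1/2})$, and every term of (4.9) is $o(e_n)$.

If the limit is finite, $L$ has a bounded number of jumps in $(\tau_x,\tau_{x'}]$, each of size $(w_0+o_P(1))/n$. So $nO_{x'}/w_0$ equals $\theta_x-d$ plus an integer plus $o_P(1)$. On $\mathcal G$ it also lies in $[0,1+o_P(1)]$. The limit law of $\theta_x$ has no atoms, so
$$nO^\circ/w_0=\operatorname{fr}(\theta_x-d)-\theta_x+o_*(1).$$
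The leading term is known at time $\tau_x$, and is therefore orthogonal to $M^\circ$. For uniform $\theta$,
$$E\{\operatorname{fr}(\theta-d)-\theta\}^2=\operatorname{fr}(d)\{1-\operatorname{fr}(d)\}.$$
Lemma 4.1 now gives (4.9). ∎

**PROOF OF THEOREM 4.1.** Start from (3.1) and the identity
$$E\bar D^2=\int ED_x^2\,\mu_n(dx)-\frac12\iint E(D_{x'}-D_x)^2\,\mu_n(dx)\mu_n(dx').$$
The function $q'(x)^2C(x)$ is $C^2$ near $\lambda$. By Lemma 4.2, (2.4) and (K.2), the first term is
$$\sigma^2/n+\nu/n^2+O(h^2/n)+o(n^{-2}).$$
In the second term, $q_1w_0=Q'(p)/\gamma$ and $n|x'-x|/w_0=nh\gamma|V-V'|+O(nh^2)$. The function $\omega$ is Lipschitz. By Lemma 4.3, half the double integral is therefore $\Omega(nh)/n^2+o(h/n+n^{-2})$. ∎

**PROOF OF COROLLARY 4.1.** Put $r(k)=E\{\hat Q_k(p)-\xi\}^2$. Each $r(k)$ is positive, because all $k$ observations exceed $\xi$ with positive probability. Both $kr(k)$ and $nE\{Q_n(p)-\xi\}^2$ tend to $\sigma^2$, so $m_n/n\to1$. For any sequence $k\sim n$, Theorem 4.1 gives
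$$r(k)-E\{Q_n(p)-\xi\}^2=\frac{\sigma^2}{n^2}\{d_n-(k-n)(1+o(1))+o(1+nh)\}.$$
The left side is nonpositive at $k=m_n$ and positive at $k=m_n-1$. Since $d_n=O(1+nh)$, the two inequalities follow. The remaining claims hold because $\Omega$ is continuous, $\Omega(\ell)/\ell$ has a positive limit as $\ell\to\infty$, and $n^2\beta_n^2=O(nh\cdot nh^3)$. ∎

The moment condition in Theorem 4.1 is necessary, by Theorem 2.1(c). The second half of (H.2) cannot simply be omitted either. To see this, let $F_0$ be uniform on $[0,1]$, $U_i\equiv2$ and $p=1/2$, and let $h=\ell/n$ with $\ell>0$ small. Then $Q_n(p)=\hat Q_n(p)$ for every odd $n$, although $\Omega(\ell)>0$. Absolutely continuous censoring removes this lattice effect, which is why a single constant $\nu$ exists.
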